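# A Short Proof of the List–Simon Theorem on Decomposition Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

List and Simon (2007) proved that a convex quadratic program with $m$ variables, $k$ equality constraints and box-constraints can be solved to accuracy $\varepsilon$ by $O(km^2/\varepsilon)$ iterations of a decomposition algorithm. Its working sets have size at most $k+1$ and are found in polynomial time, and in linear time for fixed $k$. We give a short proof of their theorem with all of its constants. The convergence rate follows from one observation: if $\Delta$ is the current error and $c$ a suitable constant, then $\ln\Delta-c/\Delta$ drops by at least a fixed amount in every iteration. No step size is optimized, and the run is not divided into phases. The working set is read off from a single linear program over a simplex. As a by-product, the iteration bound becomes independent of $k$.

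**Keywords:** Convex Quadratic Optimization, Decomposition Algorithms, Rate Certifying Sets, Potential Functions

## 1. Introduction

Training a support vector machine (SVM) means solving a convex quadratic program whose matrix is often too large to be stored. Decomposition algorithms (Osuna et al., 1997; Joachims, 1998; Platt, 1998) therefore optimize over only a few variables at a time, the "working set". Hush and Scovel (2003) found a condition on the working set that guarantees a rate of convergence for SVMs. List and Simon (2007) extended this to arbitrary equality constraints. Their main theorem says that "rate certifying" working sets force fast convergence, and that small sets of this kind can be found efficiently.

**Our proof and its relation to earlier work:** The convergence proof of List and Simon optimizes a step size, which leads to two cases. It then cuts the run into a phase of geometric decrease and a slower phase. It solves one recurrence for each, the second by the reciprocals of Dunn (1979), and it treats large $\varepsilon$ separately. Hush et al. (2006) refine this analysis for SVMs, and Beck et al. (2018) place working set methods in a general framework that includes the conditional gradient method. For conditional gradient methods there is also a well-known induction with prescribed step sizes. In the form that allows approximate directions, it gives a bound that is linear in the initial error. A logarithmic dependence, as the theorem requires, is again obtained from a separate initial phase (see Lacoste-Julien et al., 2013).

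Our main simplification is to remove the phases. One formula for the step size and one telescoping sum give both bounds of List and Simon. The principle of integrating the reciprocal of the guaranteed progress is classical (Karp et al., 1988), and concave functions of the error are used similarly by Bolte et al. (2017). What we add is a choice of step size and potential that fits the whole run and loses nothing in the constants.

For the selection of the working set, we keep the rule of List and Simon and their idea of scaling a direction by $1/m$ and passing to a basic solution. The same idea underlies minimum-ratio canceling in Linear Programming (Wallacher, 1989; McCormick and Shioura, 2000; see Dadush et al., 2022, Section 2.1, for a short account). These works describe the admissible directions by an inequality whose coefficients are reciprocal distances to the bounds. We describe them as a convex hull instead. One linear program then replaces the three of List and Simon, and variables that sit at a bound need no special treatment. Nor do we need the conformal decompositions on which the alternative rule of Tseng and Yun (2010) rests. The convex hull description also yields a better iteration bound (Corollary 4).

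## 2. Preliminaries

Section 2.1 describes the problem and the algorithms, and Section 2.2 the condition on the working sets. All notions are those of List and Simon (2007).

### 2.1 Notation and Basic Facts

**Definition 1 (CQO)** *An instance $\mathcal P$ of Convex Quadratic Optimization has the form*

$$\min_x f(x)=\tfrac12x^\top Qx+w^\top x\quad\text{s.t.}\quad Ax=b,\ \ l\le x\le r\ ,$$

*where $Q\in\mathbb R^{m\times m}$ is symmetric and positive semi-definite, $A\in\mathbb R^{k\times m}$, $b\in\mathbb R^k$ and $w,l,r\in\mathbb R^m$.*

We write $R(\mathcal P)$ for the feasible region, which is compact and convex, and $x^*$ for an optimal solution. For all $x,d\in\mathbb R^m$ and $\lambda\in\mathbb R$,

$$f(x)-f(x-\lambda d)=\lambda\nabla f(x)^\top d-\tfrac12\lambda^2d^\top Qd\ .\tag{1}$$

A *decomposition algorithm* starts from some $x^0\in R(\mathcal P)$. Given $x^n$, it selects a working set of indices. It then lets $x^{n+1}$ minimize $f$ among the feasible points that agree with $x^n$ outside this set. The error

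$$\Delta_n:=f(x^n)-f(x^*)$$

is therefore non-increasing in $n$.

**Conventions:**

- $S_{max}:=\max_i(r_i-l_i)$. For a given $q$, $L_{max}$ is the largest eigenvalue of any principal sub-matrix of $Q$ of order at most $q$.
- "Polynomial time" refers to rational input. "Linear time" means $O(m)$ arithmetic operations once $\nabla f(x)$ is available. Updating the gradient after a change of $q$ variables takes $O(qm)$ operations.

### 2.2 Rate Certifying Sets

For $x\in R(\mathcal P)$ and $I\subseteq\{1,\dots,m\}$, let

$$\sigma(x|I):=\max\{\nabla f(x)^\top(x-z)\ :\ z\in R(\mathcal P),\ z_i=x_i\text{ for }i\notin I\}\ ,$$

and let $\sigma(x):=\sigma(x|\{1,\dots,m\})$.

**Definition 2** *Let $\alpha>0$. A set $I$ with $|I|\le q$ is an $\alpha$-rate certifying $q$-set for $x$ if $\sigma(x|I)\ge\alpha(f(x)-f(x^*))$. It is a strong one if $\sigma(x|I)\ge\alpha\sigma(x)$. A decomposition algorithm is a (strong) $(\alpha,q)$-rate certifying algorithm if each of its working sets contains a (strong) $\alpha$-rate certifying $q$-set for the current point. Here $\alpha$ may depend on $m$, and $q$ on $k$.*

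Equation (1) with $\lambda=1$ and $d=x-x^*$ gives $f(x)-f(x^*)\le\sigma(x)$. Hence the strong property implies the ordinary one.

## 3. The Main Theorem and Its Proof

We state the theorem in Section 3.1 and prove it in Sections 3.2 and 3.3. Section 3.4, which is not needed for the proof, compares the argument with the original one and derives the improved bound.

### 3.1 The Theorem

**Theorem 3 (List and Simon, 2007, Theorem 4)** *Let $\varepsilon>0$.*

1. *On every instance of CQO, an $(\alpha,q)$-rate certifying algorithm achieves $\Delta_N\le\varepsilon$ for*

$$N=\left\lceil\frac{2qL_{max}S_{max}^2}{\alpha^2\varepsilon}\right\rceil+\max\left\{0,\left\lceil\frac2\alpha\ln\frac{\Delta_0}\varepsilon\right\rceil\right\}\ .\tag{2}$$

   *If $qL_{max}S_{max}^2\le\alpha\varepsilon$, the first summand can be omitted.*

2. *There is a strong $(1/m,k+1)$-rate certifying algorithm with working sets of size at most $k+1$. Given $\mathcal P$ and a feasible $x$, it selects the working set in polynomial time, and in linear time if $k$ is bounded by a constant.*

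3. *This algorithm achieves $\Delta_N\le\varepsilon$ for*

$$N=\left\lceil\frac{2(k+1)m^2L_{max}S_{max}^2}{\varepsilon}\right\rceil+\max\left\{0,\left\lceil2m\ln\frac{\Delta_0}\varepsilon\right\rceil\right\}\ .$$

   *If $(k+1)L_{max}S_{max}^2\le\varepsilon/m$, the first summand can be omitted.*

For $\Delta_0=0$, the maxima are read as $0$. The third statement is the first one applied to the algorithm of the second.

### 3.2 Proof of the 1st Statement in Theorem 3

Let $U:=qL_{max}S_{max}^2$, and fix any $c\ge0$ with $U\le\alpha(\varepsilon+c)$. Our potential is

$$\Phi(t):=\ln t-\frac ct\ ,\qquad\text{with}\qquad\Phi'(t)=\frac{t+c}{t^2}\ .$$

It is strictly increasing and concave for $t>0$.

Let $N$ be any index with $\Delta_N>\varepsilon$, and consider $x=x^n$ for some $n<N$. Let $I$ be the certifying set inside the working set, let $z$ attain $\sigma(x|I)$, and put $d:=x-z$. Then

$$\nabla f(x)^\top d\ge\alpha\Delta_n\qquad\text{and}\qquad d^\top Qd\le U\ .\tag{3}$$

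The second inequality holds because $d$ has at most $q$ non-zero components, each of absolute value at most $S_{max}$.

Take $\lambda:=\Delta_n/(\Delta_n+c)\in(0,1]$. Since $\Delta_n>\varepsilon$, we have $\lambda U\le\alpha\Delta_n$. The point $x-\lambda d$ is feasible and agrees with $x$ outside the working set, so $x^{n+1}$ is at least as good. By (1) and (3),

$$\Delta_n-\Delta_{n+1}\ \ge\ \lambda\alpha\Delta_n-\frac{\lambda^2U}2\ \ge\ \frac\alpha2\,\lambda\Delta_n\ =\ \frac{\alpha}{2\,\Phi'(\Delta_n)}\ .$$

Concavity turns this into

$$\Phi(\Delta_n)-\Phi(\Delta_{n+1})\ \ge\ \Phi'(\Delta_n)(\Delta_n-\Delta_{n+1})\ \ge\ \frac\alpha2\ .\tag{4}$$

Summing over $n<N$, we get

$$N\ \le\ \frac2\alpha\bigl(\Phi(\Delta_0)-\Phi(\Delta_N)\bigr)\ <\ \frac{2c}{\alpha\varepsilon}+\frac2\alpha\ln\frac{\Delta_0}\varepsilon\ .$$

Hence $\Delta_N\le\varepsilon$ for every $N\ge0$ that is at least the right-hand side. The choice $c=U/\alpha$ gives (2). If $U\le\alpha\varepsilon$, we may choose $c=0$, and the first summand disappears. ■

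### 3.3 Proof of the 2nd Statement in Theorem 3

We use the same standard facts about Linear Programming as List and Simon:

> A feasible and bounded program $\max\{a^\top p: Mp=h,\ p\ge0\}$ with $s$ equations and $t$ variables has an optimal solution with at most $s$ non-zero components. Such a solution can be computed in polynomial time (Khachiyan, 1979; see Schrijver, 1986), and with $O(t)$ arithmetic operations if $s$ is bounded by a constant (Megiddo, 1984).¹

Let $x\in R(\mathcal P)$, and let $e_1,\dots,e_m$ be the unit vectors. Define

$$u_i:=(x_i-l_i)e_i\ ,\qquad u_{m+i}:=(x_i-r_i)e_i\qquad(i=1,\dots,m)\ .$$

Thus $x-u_j$ is the point of the box obtained by moving one coordinate of $x$ to one of its bounds. Consider the problem

$$\max_d\ \nabla f(x)^\top d\quad\text{s.t.}\quad Ad=0,\ \ d\in\operatorname{conv}\{u_1,\dots,u_{2m}\}\ .\tag{5}$$

For every $z\in R(\mathcal P)$, the vector $(x-z)/m$ is feasible for (5). Indeed, it lies in the kernel of $A$, and it is the average of the $m$ vectors $(x_i-z_i)e_i$, each of which lies between $u_i$ and $u_{m+i}$. So the optimal value of (5) is at least $\sigma(x)/m$.

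Write $d=\sum_jp_ju_j$. Then (5) is a linear program in $2m$ variables $p_j\ge0$ with the $k+1$ equations $\sum_jp_jAu_j=0$ and $\sum_jp_j=1$. It is set up with $O((k+1)m)$ operations. Within the claimed time bounds we thus obtain an optimal $d$ that is a convex combination of at most $k+1$ of the $u_j$.

Select the support $I$ of $d$ as the working set. Then $|I|\le k+1$. The point $x-d$ belongs to $R(\mathcal P)$, because $Ad=0$ and the box is convex. Therefore

$$\sigma(x|I)\ \ge\ \nabla f(x)^\top d\ \ge\ \frac{\sigma(x)}m\ .\qquad■$$

---

¹ Megiddo's algorithm is run on the dual, which has $s$ variables, and so delivers the optimal value. For completeness, here is a routine way to recover a sparse primal solution. While more than $s$ variables remain, split them into $s+1$ groups of nearly equal size. Some optimal solution vanishes on one group, so $s+1$ runs identify a group whose deletion preserves feasibility and the optimal value. Delete it and repeat. The costs form a geometric series, and the final program has constant size.

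---

### 3.4 Relation to the Original Proof

With $c=U/\alpha$, the optimized step size of List and Simon is $\min\{1,\Delta_n/c\}$, and the two branches of this minimum cause their two phases. Our step size $\Delta_n/(\Delta_n+c)$ is a smooth substitute. The term $\ln t$ of the potential does the work of their first phase, and the term $-c/t$ that of the second, but the moment of transition never has to be located. Inequality (4) says that $\Delta_ne^{-c/\Delta_n}$ contracts by the factor $e^{-\alpha/2}$ throughout.

Problem (5) has the same feasible directions $d=d^+-d^-$ as the last of their three programs, $\mathcal P''_x$. The correspondence is $d_i^+=(x_i-l_i)p_i$ and $d_i^-=(r_i-x_i)p_{m+i}$, and their slack variable is unnecessary because the convex hull contains $0$. The following improvement of the third statement therefore applies to their algorithm as well.

**Corollary 4** *Let $D:=\max_iQ_{ii}(r_i-l_i)^2$. A decomposition algorithm whose working set always contains the support of an optimal solution of (5) achieves $\Delta_N\le\varepsilon$ for*

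$$N=\left\lceil\frac{2m^2D}{\varepsilon}\right\rceil+\max\left\{0,\left\lceil2m\ln\frac{\Delta_0}\varepsilon\right\rceil\right\}\ .$$

*If $D\le\varepsilon/m$, the first summand can be omitted.*

**Proof** Let $d=\sum_jp_ju_j$ be this solution at $x=x^n$. By Section 3.3, $x-d$ is feasible and $\nabla f(x)^\top d\ge\sigma(x)/m\ge\Delta_n/m$. Convexity of the quadratic form gives

$$d^\top Qd\le\sum_jp_j\,u_j^\top Qu_j\le D\ .$$

So (3) holds with $\alpha=1/m$ and with $D$ in place of $U$. The rest of Section 3.2 applies unchanged. ■

Since $D\le L_{max}S_{max}^2$, the leading term is smaller than in Theorem 3 by a factor of at least $k+1$.

## 4. Conclusions and Open Problems

The theorem of List and Simon rests on two elementary facts. The potential $\ln\Delta-c/\Delta$ decreases by at least $\alpha/2$ per iteration. And the box, shrunk by the factor $1/m$ towards the current point, lies in the convex hull of the points reachable by changing one coordinate. Beyond these, the proof uses only the general Linear Programming results that the original proof also uses.

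The bound of Corollary 4 depends neither on the equality constraints nor on the off-diagonal entries of $Q$, except through the initial error. We have not determined whether its factor $m^2$ is necessary for this selection rule.
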